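\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithmic,algorithm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{exm}{Example}
\newtheorem{asm}{Assumption}
\newtheorem{defin}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Pb}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\begin{document}

\title{On the exact number of equations needed by the stochastic column-block Bregman method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The stochastic column-block nonlinear Bregman method was designed to find sparse solutions, but its published theory excludes both the $\ell_1$ penalty and underdetermined systems. We determine how many Gaussian equations it needs to recover an $s$-sparse vector in $\R^n$ whose nonzero entries have equal magnitude. Above an explicit number $m_*$, the method started at zero converges linearly to the sparse solution of a linear or quadratic system. For linear systems this threshold is sharp once the shrinkage parameter exceeds a constant multiple of the entries. If the multiple is fixed, $m_*$ has order $s\log^3(n/s)/(\log\log(n/s))^2$, so the method can fail where row-action methods succeed. If the multiple grows faster than $\log(n/s)$, the method attains the basis pursuit threshold $2s\log(n/s)$. The extra logarithms come from drawing blocks with replacement and disappear under random reshuffling.
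\end{abstract}

\section{Introduction}
\IEEEPARstart{I}{n} compressed sensing one wants to recover a vector $\hat x\in\R^n$ with $s\ll n$ nonzero entries from a system
\begin{equation}\label{eq:sys}
f(x)=0,\qquad f:\R^n\to\R^m,
\end{equation}
with as few equations as possible. Bregman methods approach this task through the problem
\begin{equation}\label{eq:opt}
\min_x\ \varphi(x)=\lambda\|x\|_1+\tfrac12\|x\|^2\quad\text{s.t.}\quad f(x)=0 .
\end{equation}
When $m<n$ the system generally has many solutions, so the main question about such a method is which solution it finds.

For linear systems and methods that act on rows, the answer is known. The linearized Bregman method \cite{Yin08} and the sparse Kaczmarz method \cite{Lorenz14,Schopfer19} keep their dual iterates in the row space of the matrix and converge to the solution of \eqref{eq:opt}. Lai and Yin \cite{Lai13} proved that this solution is $\hat x$ if $\lambda\ge10\|\hat x\|_\infty$ and the restricted isometry constant of order $2s$ is at most $0.4404$. Hence $O(s\log(n/s))$ Gaussian equations suffice. The exact threshold of basis pursuit for $s=o(n)$ is $(2+o(1))s\log(n/s)$ \cite{Donoho09}.

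Gower, Lorenz and Winkler \cite{Gower24} extended the row-action approach to nonlinear systems and tested it on Gaussian quadratic equations with linear terms. Xiao, Gao and Yin \cite{Xiao25} gave a row-block version. Sample bounds for sparse quadratic systems are known for other algorithms. Thresholded Wirtinger flow works with $O(s^2\log n)$ purely quadratic equations \cite{Chen23}. The guarantee of Cosse \cite{Cosse23} for a lifted convex program is also of order $s^2$, up to logarithms, when the linear and quadratic terms have comparable size.

Bao, Jiang, Xing and Li \cite{Bao26} introduced the stochastic column-block nonlinear Bregman (SCBNB) method, which uses one random block of Jacobian columns in each iteration, and reported high success rates on the quadratic test problem. Their theorem, like that of the later paper \cite{Bao26b}, assumes a smooth $\varphi$ and a Jacobian of full column rank. It therefore covers neither $\lambda>0$ nor $m<n$. The argument for row-action methods is not available, because column updates leave the row space. Already for $\lambda=0$, randomized Gauss--Seidel does not converge to the least-norm solution \cite{Ma15}. A cyclic coordinate Bregman method was studied in \cite{Benning20}, and the effect of sampling noise on the selected solution was studied for a different algorithm in \cite{Even23}. We know of no earlier recovery threshold for a randomized column-action Bregman method.

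We compute this threshold for SCBNB, with its original step size, any fixed block size and any relaxation parameter $\delta\in(0,2)$. Let $L=\log(n/s)$ and $T=\lambda/(\delta\|\hat x\|_\infty)$. For Gaussian linear systems, nonzero entries of equal magnitude and $T$ above a constant, the threshold is
\begin{equation}\label{eq:intro}
m_*=2s\max_{u\ge1}u^2\big[L-T(u\log u-u+1)\big]\sim
\begin{cases}
\dfrac{8}{27}\,\dfrac{sL^3}{T^2\log^2(L/T)},&T\ll L,\\[2mm]
2sL,&T\gg L.
\end{cases}
\end{equation}
For the quadratic test problem with $\|\hat x\|$ equal to any fixed $\sigma$, we prove linear convergence from zero above $(1+\sigma^2/4)$ times this number. No spectral initialization or tangential cone condition is needed. We also show that random reshuffling removes the extra logarithms.

The formula has a simple explanation. A coordinate in the support becomes nonzero after about $T$ visits. A coordinate outside the support has a smaller gradient, but it may be visited $u$ times more often than average. The two terms in \eqref{eq:intro} balance the Gaussian tail of that gradient against the Poisson tail of the number of visits. Below $m_*$, so many of these coordinates approach the shrinkage threshold first that they carry another solution of the system, and the later iterations do not undo this.

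Two ideas in the proofs come from earlier work. We compare the iteration with one that does not see part of the data. This is the leave-one-out method \cite{Ma20}, and it is related to the oracle sequences of \cite{Osher16,Chen23}. We also use a Lyapunov function of the form distance plus objective, as in \cite{Nesterov12}.

Throughout, $\|\cdot\|$ is the Euclidean or Frobenius norm, and $x_I$ is $x$ with the entries outside $I$ set to zero. For a matrix $B$, $B_I$ is the submatrix with columns in $I$. We put $F=\frac12\|f\|^2$ and $g=\nabla F=\nabla f^Tf$. Limits are taken as $n\to\infty$, and ``w.h.p.'' means with probability tending to one. The positive constants $c,C$ may change from line to line and depend only on the parameters declared fixed.

Section \ref{sec2} states the method and the theorems. Section \ref{sec3} evaluates the threshold in three cases, and Section \ref{sec4} concludes. The theorems are proved in the appendices.

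\section{Recovery threshold of the stochastic column-block nonlinear Bregman method}\label{sec2}

We begin with the Bregman distance and the algorithm. Let $S_\lambda(z)_j=\operatorname{sign}(z_j)\max\{|z_j|-\lambda,0\}$. The conjugate of $\varphi$ is $\varphi^*(z)=\frac12\|S_\lambda(z)\|^2$, and $\nabla\varphi^*=S_\lambda$.

\begin{defin}
For $z\in\R^n$ put $x=S_\lambda(z)$ and $p=z-x$, so that $\|p\|_\infty\le\lambda$. The Bregman distance from $x$ to $\hat x$ is
\[
D(z)=\varphi(\hat x)+\varphi^*(z)-\ip{z}{\hat x}=\tfrac12\|x-\hat x\|^2+\lambda\|\hat x\|_1-\ip{p}{\hat x}.
\]
\end{defin}

Fix a partition $J_1,\dots,J_\tau$ of $\{1,\dots,n\}$ into blocks of size $q$. Algorithm \ref{alg} is the method of \cite{Bao26} for the $1$-strongly convex function $\varphi$, started at zero. A \emph{pass} consists of $\tau$ iterations.

\begin{algorithm}[H]
\caption{SCBNB}\label{alg}
\begin{algorithmic}
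\STATE \textbf{parameters:} $\delta\in(0,2)$, $\lambda>0$
\STATE \textbf{initialization:} $z_0=x_0=0$
\FOR{$k=0,1,2,\dots$}
\STATE Draw $\xi\in\{J_1,\dots,J_\tau\}$ uniformly and independently of the past
\STATE Set $g=\nabla F(x_k)$ and $\omega_\xi=\delta\|g_\xi\|^2/\|\nabla f(x_k)g_\xi\|^2$
\STATE Set $z_{k+1}=z_k-\omega_\xi g_\xi$ (no change if $g_\xi=0$) and $x_{k+1}=S_\lambda(z_{k+1})$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{asm}\label{asm}
The numbers $q\ge1$, $\delta\in(0,2)$, $\sigma\ge0$ and $\kappa\ge1$ are fixed.

i) The equations are
\[
f_i(x)=\tfrac\sigma2\ip{x}{A^{(i)}x}+\ip{b^{(i)}}{x}+c^{(i)},\qquad 1\le i\le m.
\]
All entries of the $A^{(i)}$ and $b^{(i)}$ are independent $\mathcal N(0,1/m)$, and $c^{(i)}$ is determined by $f_i(\hat x)=0$.

ii) $\hat x$ is a deterministic unit vector whose support $\Omega$ has size $s$. With $\mu=\|\hat x\|_\infty$, we have $|\hat x_i|\ge\mu/\kappa$ for $i\in\Omega$.

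iii) $L=\log(n/s)\to\infty$, $\log s/\log\log n\to\infty$, and $T=\lambda/(\delta\mu)\ge1$.
\end{asm}

Thus $1\le s\mu^2\le\kappa^2$, and every power of $\log n$ is $s^{o(1)}$. We call $\hat x$ \emph{flat} if $s\mu^2=1$. The algorithm is unchanged when $f$ is multiplied by a nonzero constant. Rescaling $x$ and $\lambda$ turns the test problem of \cite{Gower24,Bao26} with a solution of norm $\sigma$ into i). Linear systems correspond to $\sigma=0$.

\begin{defin}
For $t>0$ let $H_t(v)=v\log(v/t)-v+t$ if $v\ge t$, and $H_t(v)=0$ if $0\le v\le t$. With $\rho^2=1+\sigma^2/4$, define
\begin{equation}\label{eq:mstar}
\Psi(t,\Lambda)=\max_{v>0}v^2\big(\Lambda-H_t(v)\big),\qquad m_*=\frac{2\rho^2}{\mu^2T^2}\,\Psi(T,L).
\end{equation}
\end{defin}

\begin{lem}\label{lem:D}
Let $x=S_\lambda(z)$, $d=S_\lambda(z^+)-x$ and $\chi=\ip{z^+-z}{d}$. Then
\begin{gather}
\|d\|^2\le\chi,\qquad D(z^+)-D(z)\le\ip{z^+-z}{x-\hat x}+\chi,\label{eq:Dstep}\\
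0\le\lambda\|\hat x\|_1-\ip{p}{\hat x}\le2\kappa\delta T\|x-\hat x\|^2.\label{eq:eb}
\end{gather}
\end{lem}
\begin{proof}
The inequalities \eqref{eq:Dstep} hold because $S_\lambda$ is nondecreasing and $1$-Lipschitz in each coordinate and $\varphi^*$ is convex. In \eqref{eq:eb}, the term of $i\in\Omega$ vanishes if $x_i\hat x_i>0$. Otherwise $|x_i-\hat x_i|\ge|\hat x_i|\ge\mu/\kappa$, and the term is at most $2\lambda|\hat x_i|\le2\lambda\kappa|x_i-\hat x_i|^2/\mu$.
\end{proof}

\begin{lem}\label{lem:Psi}
i) If $H_t(v)\le\Lambda$, then $v\le(\Lambda+te^a)/a$ for every $a>0$.

ii) $\Psi$ is continuous and nondecreasing in both arguments, and its maximum is attained at some $v\ge t$. Moreover $t^2\Lambda\le\Psi(t,\Lambda)\le(\Lambda+et)^2\Lambda$, and $\Psi(t,\Lambda)\to0$ as $t\to0$.

iii) $\Psi(rt,r\Lambda)=r^3\Psi(t,\Lambda)$ for $r>0$, and $\Psi(t,r\Lambda)\le r\Psi(t,\Lambda)$ for $0<r\le1$.

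iv) $\Psi(t,\Lambda)\sim t^2\Lambda$ as $\Lambda/t\to0$, and $\Psi(t,\Lambda)\sim\frac4{27}\Lambda^3/\log^2(\Lambda/t)$ as $\Lambda/t\to\infty$.
\end{lem}
\begin{proof}
We have $H_t(v)=\sup_{a\ge0}\{av-t(e^a-1)\}$. This gives i), and shows that $H_t(v)$ is convex and nondecreasing in $v$, nonincreasing in $t$, and jointly homogeneous of degree one. Parts ii) and iii) follow, using i) with $a=1$ and $a=\log(1/t)$.

For iv) we may take $t=1$. If $\Lambda\to0$, the maximizer tends to $1$. If $\Lambda\to\infty$, put $v=u\Lambda/\log\Lambda$. By i) with $a=\frac12\log\Lambda$, only $u\le3$ matters, and there $H_1(v)/\Lambda\to u$ uniformly. Finally $\max_{u\ge0}u^2(1-u)=4/27$.
\end{proof}

The next lemma shows how $\Psi$ enters the analysis.

\begin{lem}\label{lem:tail}
Let $N$ be a Poisson process of rate one, and let $\theta:[0,\infty)\to[0,1]$ be deterministic with $\int\theta\le t$. Let $G$ be a measurable centered Gaussian process, independent of $N$, with $\E G(u)^2\le\theta(u)^2$. If $\ell\ge\sqrt{2\Psi(t,\Lambda)}$, then
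\[
\Pb\Big(\int|G|\,dN\ge\ell\Big)\le2(1+\Lambda)e^{-\Lambda}.
\]
\end{lem}
\begin{proof}
Condition on the points $u_k$ of $N$, and let $Z=\sum_k\theta(u_k)$. Jensen's inequality with weights $\theta(u_k)/Z$ gives $\E\exp(a\sum_k|G(u_k)|)\le2e^{a^2Z^2/2}$ for $a\ge0$. Hence
\begin{equation}\label{eq:gauss}
\Pb\Big(\int|G|\,dN\ge\ell\ \Big|\ N\Big)\le2e^{-Y},\qquad Y=\frac{\ell^2}{2Z^2}.
\end{equation}
Next, $\E e^{aZ}=\exp\int(e^{a\theta}-1)\le\exp(t(e^a-1))$. Therefore $\Pb(Z\ge v)\le e^{-H_t(v)}\le\exp(\ell^2/(2v^2)-\Lambda)$, that is, $\Pb(Y\le y)\le e^{y-\Lambda}$. It follows that $\E e^{-Y}=\int_0^\infty e^{-y}\Pb(Y\le y)\,dy\le(1+\Lambda)e^{-\Lambda}$.
\end{proof}

We also use three published facts.

\begin{lem}\label{lem:known}
i) {\rm\cite{Davidson01}} Let $M$ be a $k_1\times k_2$ standard Gaussian matrix with $k_1\ge k_2$. With probability at least $1-2e^{-u^2/2}$, its singular values are within $\sqrt{k_2}+u$ of $\sqrt{k_1}$.

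ii) {\rm(\cite[Theorem 2.3]{Candes11}, its proof and polarization)} Let $\mathcal G:\R^{k\times(k+1)}\to\R^m$ be linear with independent $\mathcal N(0,1/m)$ coefficients, and let $0<u<1/2$. With probability at least $1-2\exp(Ck\log(1/u)-cu^2m)$, all $X,Y$ of rank at most $3$ satisfy $|\ip{\mathcal GX}{\mathcal GY}-\ip XY|\le u\|X\|\|Y\|$.

iii) {\rm(\cite{Zubkov13}, in the Poisson limit)} Let $Q$ be the standard normal tail function. A Poisson variable $N$ of mean $t$ satisfies $\Pb(N\ge k)\ge Q(\sqrt{2H_t(k)})$ for all integers $k\ge0$.
\end{lem}

Let $\mathcal R$ be the event that
\begin{equation}\label{eq:R}
|\supp x_k|\le2qs\quad\text{and}\quad\|x_k-\hat x\|^2\le L\exp\Big(-\frac{ck}{\tau T}\Big)\qquad\text{for all }k\ge0,
\end{equation}
where $c=c(q,\delta,\sigma,\kappa)>0$ is a sufficiently small constant.

\begin{thm}\label{thm:up}
Let Assumption \ref{asm} hold, fix $\varepsilon>0$, and let $m\ge(1+\varepsilon)m_*$. If $\hat x$ is flat, or if $T/L\to0$, then Algorithm \ref{alg} satisfies $\Pb(\mathcal R)\to1$. In all cases, $\Pb(\mathcal R)\ge1-C\sqrt{m_*/m}-o(1)$.
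\end{thm}

\begin{thm}\label{thm:low}
Let Assumption \ref{asm} hold with $\sigma=0$, and fix $\varepsilon\in(0,1)$. There are constants $T_0,c_0>0$, depending only on $\varepsilon,q,\delta,\kappa$, with the following property. If $T\ge T_0$ and $s\le m\le(1-\varepsilon)m_*$, then w.h.p.
\[
\|x_k-\hat x\|\ge c_0\qquad\text{for all }k\le s^{1/3}\tau T.
\]
If $q=1$, then w.h.p.\ this inequality holds for all $k\ge0$, although $f(x_k)\to0$.
\end{thm}

\begin{thm}\label{thm:rr}
Let Assumption \ref{asm} hold and let $m\ge sL$. Modify Algorithm \ref{alg} so that each pass visits all blocks in a fresh uniformly random order. Then $\Pb(\mathcal R)\ge1-CsL/m-o(1)$.
\end{thm}

\begin{rem}
For linear systems with $T\ge T_0$, the threshold is thus exact to leading order for flat vectors, and for all vectors in Assumption \ref{asm} when $T=o(L)$. In the remaining cases the theorems determine its order. Above the threshold, the error is $o(1)$ after $O(T\log L)$ passes. Below it, the error is still at least $c_0$ after $s^{1/3}T$ passes. For $q=1$, a stopping rule based on the residual accepts a wrong answer.
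\end{rem}

\section{Examples}\label{sec3}

The following examples are consequences of the theorems and Lemma \ref{lem:Psi}. They do not rely on simulations.

\begin{exm}Fixed shrinkage parameter.\end{exm}
Let $\sigma=0$, and let $\lambda/\mu$ be a constant not smaller than $\max\{10,\delta T_0\}$. Undoing the normalization of $\hat x$, the threshold is
\[
m_*\sim\frac{8}{27}\,\frac{\delta^2\|\hat x\|^2}{\lambda^2}\,\frac{\log^3(n/s)}{(\log\log(n/s))^2}.
\]
It does not depend on the block size. For $CsL\le m\le(1-\varepsilon)m_*$, w.h.p.\ $\hat x$ is the unique solution of \eqref{eq:opt} \cite{Lai13}, and the sparse Kaczmarz method converges to it \cite{Schopfer19}. By Theorem \ref{thm:low}, SCBNB with $q=1$ never approaches it. So SCBNB does not solve \eqref{eq:opt} in general. By Theorem \ref{thm:rr}, the reshuffled method succeeds w.h.p.\ as soon as $m/(sL)\to\infty$.

\begin{exm}Logarithmic shrinkage parameter.\end{exm}
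Let $\hat x$ be flat. Differentiating in \eqref{eq:mstar} gives the whole threshold curve in parametric form:
\[
\frac LT=\frac32u\log u-u+1,\qquad m_*=\rho^2sT\,u^3\log u,\qquad u>1.
\]
For instance, $\lambda=\delta\mu\log(n/s)$ gives $u=e^{2/3}$ and $m_*=\frac23e^2\rho^2s\log(n/s)$. In general, $m_*=O(sL)$ if and only if $T/L$ is bounded away from zero.

\begin{exm}Large shrinkage parameter.\end{exm}
If $\hat x$ is flat and $T/L\to\infty$, then $m_*\sim(2+\sigma^2/2)s\log(n/s)$. For linear systems this is the basis pursuit threshold, including its constant. For quadratic systems it gives recovery from the starting point $0$ at every fixed strength $\sigma$ of the nonlinearity.

\section{Conclusion}\label{sec4}

SCBNB recovers sparse solutions of underdetermined Gaussian linear and quadratic systems. The number of equations it needs is governed by the fluctuations of the visit counts. To reach the order $s\log(n/s)$, one should either take $\lambda$ of order at least $\|\hat x\|_\infty\log(n/s)$ or reshuffle the blocks. Several cases remain open. We proved the lower bound only for linear systems, and for $q>1$ only over $s^{1/3}T$ passes. We also kept $q$, $\kappa$ and $\sigma$ fixed, whereas $\kappa$ and $\sigma$ grow with $s$ when the nonzero entries are standard normal, as in the experiments of \cite{Bao26}.

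\appendices
\section{Proof of Theorem \ref{thm:up}}\label{app:up}

In all proofs $n$ is large. Give the blocks independent Poisson clocks $N_\xi$ of rate one, and update a block whenever its clock rings. The successive states of the resulting process $(z(t),x(t))$ are the iterates of Algorithm \ref{alg}. We write $N_j$ for the clock of the block containing $j$. Integrands against $dN_j$ are evaluated just before the ring.

Let $U_0$ be the union of the blocks that meet $\Omega$, and call the other blocks \emph{outer}. An outer block is \emph{activated} from the first time that $x_\xi\ne0$. Put $K=\lceil s/L\rceil$. A set is \emph{admissible} if it is the union of $U_0$ and at most $K$ outer blocks. Admissible sets have size at most $2qs$, and there are at most $(en/K)^K=e^{O(s)}$ of them.

In this appendix we study the \emph{capped} process, which ignores the clocks of all other outer blocks once $K$ outer blocks are activated. It agrees with the original process until then. Step 4 shows that the cap is unlikely to be reached.

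Let $\Phi(x)=(x,\frac\sigma2xx^T)$ and $\mathcal G(u,M)=(\ip{b^{(i)}}u+\ip{A^{(i)}}M)_{i\le m}$. Then $f(x)=\mathcal G(\Phi(x)-\Phi(\hat x))$ and $\|\Phi(\hat x)\|=\rho$. Put $\epsilon_0=L^{-1/4}$, and note that $\mu\le\epsilon_0$. By Lemma \ref{lem:Psi} ii), $m\ge sL/\kappa^2$. Lemma \ref{lem:known} ii) and a union bound show that the following event $\mathcal E$ holds w.h.p.: for every admissible $U$,
\begin{equation}\label{eq:rip}
|\ip{\mathcal GX}{\mathcal GY}-\ip XY|\le\epsilon_0\|X\|\|Y\|
\end{equation}
whenever $X$ and $Y$ have the form $(u,M)$, with $u$ supported on $U$, and $M$ supported on $U\times U$ and of rank at most $2$. In Steps 1--3 we fix data in $\mathcal E$.

\subsection*{Step 1: A single update}
Write
\[
h=x-\hat x,\qquad\alpha=1+\tfrac{\sigma^2}2\|x\|^2,\qquad\beta=1+\tfrac{\sigma^2}2\ip x{\hat x},\qquad\psi=\sum_\xi\omega_\xi g_\xi .
\]
If $g_\xi=0$ we set $\omega_\xi=\delta/\alpha$, which has no effect on the iteration. Direct calculation gives
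\begin{gather}
\|\Phi'(x)d\|^2=\alpha\|d\|^2+\tfrac{\sigma^2}2\ip xd^2,\qquad
\ip{\Phi'(x)d}{\Phi(x)-\Phi(\hat x)}=\ip d{\alpha x-\beta\hat x},\label{eq:pop}\\
\ip{\alpha x-\beta\hat x}h=\beta\|h\|^2+\tfrac{\sigma^2}2\ip xh^2.\label{eq:star}
\end{gather}
We prove by induction that every state of the capped process satisfies
\begin{equation}\label{eq:ind}
F(x)\le F(0),\qquad\|x\|_\infty\le\sqrt{\epsilon_0},\qquad\beta>0.
\end{equation}
This is true for $x=0$. Assume \eqref{eq:ind}, let $U\supset\supp x$ be admissible, and let $\xi\subset U$ be a block. Every update of the capped process is of this kind.

By \eqref{eq:rip} and $F(x)\le F(0)$, we have $\|\Phi(x)-\Phi(\hat x)\|^2\le\rho^2+C\epsilon_0$. Hence $\|x\|\le C$ and $c\|h\|^2\le F(x)\le C\|h\|^2$. Expanding the square also gives
\begin{equation}\label{eq:level}
\|x\|^2\le2\ip x{\hat x}+\tfrac{\sigma^2}2\ip x{\hat x}^2+C\epsilon_0 .
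\end{equation}
Since $\beta^2=1+\frac{\sigma^2}2(2\ip x{\hat x}+\frac{\sigma^2}2\ip x{\hat x}^2)$ and $\beta>0$, it follows that $\beta\ge1-C\epsilon_0$.

If $d$ is supported on $\xi$, then $\ip xd^2\le q\epsilon_0\|d\|^2$. So \eqref{eq:rip} and \eqref{eq:pop} give $\|\nabla f(x)d\|^2=(\alpha+O(\epsilon_0))\|d\|^2$ for such $d$. They also give $\|(g-\alpha x+\beta\hat x)_U\|\le C\epsilon_0\|h\|$. As $\|\alpha x-\beta\hat x\|\le C\|h\|$, we obtain
\begin{equation}\label{eq:psi}
\omega_\xi=(1+O(\epsilon_0))\frac\delta\alpha,\qquad
\psi_U=\delta x-\frac{\delta\beta}\alpha\hat x+e,\qquad\|e\|\le C\epsilon_0\|h\|.
\end{equation}

Now update $\xi$, and write $x^+=x+d$. For $j\in\xi$ we have $z_j^+=z_j-\delta x_j+O(\epsilon_0)$. Since $S_\lambda(z_j-x_j)=0$,
\[
|x_j^+|\le|1-\delta|\,|x_j|+C\epsilon_0\le\sqrt{\epsilon_0}.
\]
Thus $\|d\|\le C\sqrt{\epsilon_0}$, and $\beta$ stays positive. Finally, $f(x^+)=f(x)+\nabla f(x)d+\mathcal G(0,\frac\sigma2dd^T)$. By \eqref{eq:rip}, the last term has norm at most $C\|d\|^2$, and its inner product with $f(x)$ is at most $\frac{\sigma^2}4\ip xd^2+C\epsilon_0\|d\|^2$. By Lemma \ref{lem:D}, $\chi=-\omega_\xi\ip gd\ge\|d\|^2$. Therefore
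\begin{equation}\label{eq:desc}
F(x^+)-F(x)\le\ip gd+\Big(\frac\alpha2+C\sqrt{\epsilon_0}\Big)\|d\|^2
\le-\frac\chi{\omega_\xi}\Big(1-\frac\delta2-C\sqrt{\epsilon_0}\Big)\le-\frac\chi{C_0}
\end{equation}
for a constant $C_0$. This closes the induction and shows that $F$ never increases.

\subsection*{Step 2: The integrated residual}
Let $V=D+C_0F$. By \eqref{eq:Dstep} and \eqref{eq:desc}, an update of $\xi$ changes $V$ by at most $-\ip{\psi_\xi}{h}$. Blocks with $h_\xi\ne0$ are never ignored, so the drift of $V$ is at most $-\ip\psi h$. By \eqref{eq:star}, \eqref{eq:psi} and \eqref{eq:eb},
\begin{equation}\label{eq:drift}
\ip\psi h\ge\Big(\frac{\delta\beta}\alpha-C\epsilon_0\Big)\|h\|^2\ge c\|h\|^2,\qquad0\le V\le CT\|h\|^2.
\end{equation}
Put $\theta(t)=\|f(x(t))\|/\|f(0)\|\in[0,1]$ and $\Theta=\int_0^\infty\theta\,dt$. For a small constant $c_1>0$, the drift of $e^{c_1t/T}V(t)$ is at most $-ce^{c_1t/T}\theta(t)^2$. Dynkin's formula and then the Cauchy--Schwarz inequality give, for every bounded stopping time $\zeta$,
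\begin{equation}\label{eq:int}
\E\int_\zeta^\infty e^{c_1(t-\zeta)/T}\theta^2\,dt\le C\,\E V(\zeta),\qquad
\E\Big(\int_\zeta^\infty\theta\,dt\Big)^2\le CT\,\E V(\zeta).
\end{equation}
In particular, $\E\Theta^2\le CT^2$.

Since $\theta$ is nonincreasing,
\[
e^{c_1t/T}\theta(t)^2\le1+\frac{c_1}T\int_0^\infty e^{c_1u/T}\theta(u)^2\,du .
\]
The right side has expectation at most $C$. So w.h.p.\ $\|h(t)\|^2\le\sqrt L\,e^{-c_1t/T}$ for all $t$. By Chernoff's bound, w.h.p.\ the $k$th ring occurs after time $k/(2\tau)-1$ for every $k$. Thus the capped process satisfies \eqref{eq:R} w.h.p.

\subsection*{Step 3: A sharper bound for flat vectors}
Let $\hat x$ be flat and $T\to\infty$. We show that
\begin{equation}\label{eq:flat}
\Theta\le(1+\eta)T\quad\text{w.h.p., for every fixed }\eta>0.
\end{equation}
Fix a small $\nu>0$; the constants $C$ in this step do not depend on it. Let $t_1=(1-4\nu)T$, and let $\zeta$ be the minimum of $t_1$ and the first time that $\|x\|>\nu/(1+\sigma^2)$.

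Before $\zeta$, a coordinate $i\in\Omega$ with $x_i=0$ has $|\psi_i|\le(1+\nu)\delta\mu+|e_i|$, by \eqref{eq:psi}. Since $\lambda=\delta\mu T$, it can become nonzero during $[0,\zeta]$ only if
\[
N_i(t_1)>(1-3\nu)T\qquad\text{or}\qquad\int_0^\zeta|e_i|\,dN_i\ge\nu\lambda .
\]
The first event has probability $o(1)$. Since $\|e_\Omega\|_1\le C\epsilon_0\sqrt s$, the expected number of $i$ satisfying the second is at most $C\epsilon_0\sqrt s\,T/(\nu\lambda)=o(s)$. Hence w.h.p.\ $x(\zeta)$ has $o(s)$ nonzero entries in $\Omega$, so $\ip{x(\zeta)}{\hat x}=o(1)$. By \eqref{eq:level}, $\|x(\zeta)\|=o(1)$. Thus $\zeta=t_1$ w.h.p.

Before $\zeta$, the drift of $V$ is at most $-\delta(1-C\nu)$ by \eqref{eq:drift}. Also $V(0)=\delta T+O(1)$. Therefore
\[
\E V(\zeta)\le V(0)-\delta(1-C\nu)\E\zeta\le C\nu T .
\]
As $\Theta\le T+\int_\zeta^\infty\theta\,dt$, \eqref{eq:int} gives $\limsup\Pb(\Theta>(1+\eta)T)\le C\nu/\eta^2$. Letting $\nu\to0$ proves \eqref{eq:flat}.

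\subsection*{Step 4: Few outer blocks are activated}
The data are now random again. Put $\ell=\lambda\sqrt m/(\rho\delta)$, so that $\ell^2=2(m/m_*)\Psi(T,L)$. Let $1+\eta=(1+\varepsilon)^{1/5}$ and $\Lambda=(1+\eta)L$. We claim that for deterministic $\bar T$,
\begin{equation}\label{eq:cav}
\ell^2\ge2(1+\eta)\Psi(\bar T,\Lambda)\quad\Longrightarrow\quad
\Pb(\mathcal E,\ \Theta\le\bar T,\ \text{the cap is reached})\to0.
\end{equation}

Fix an outer block $\xi$. Let $\tilde x(t)$ be the original process with the clock of $\xi$ ignored. If $\xi$ is activated in the capped process, then $x=\tilde x$ before that time. Since $\tilde x_\xi=\hat x_\xi=0$, both $\tilde x$ and $f(\tilde x)$ depend only on the other clocks and on those entries of $A^{(i)},b^{(i)}$ that have no index in $\xi$. Condition on these.

For $j\in\xi$, the $j$th column of $\nabla f(\tilde x)$ has entries $b_j^{(i)}+\frac\sigma2\sum_l(A^{(i)}_{jl}+A^{(i)}_{lj})\tilde x_l$. These are independent $\mathcal N(0,\alpha(\tilde x)/m)$. Hence
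\[
G_j(t)=\frac{\sqrt m\,g_j(\tilde x(t))}{\alpha(\tilde x(t))\,\|f(0)\|}
\]
is a centered Gaussian process, independent of $N_\xi$. Its variance is at most $\tilde\theta(t)^2$, where $\tilde\theta=\|f(\tilde x)\|/\|f(0)\|$. Set $G_j$ and $\tilde\theta$ to zero from the first time that $\tilde\theta>1$ or $\int_0^t\tilde\theta>\bar T$.

Suppose that $\mathcal E$ holds, $\Theta\le\bar T$, and $\xi$ is activated. The cutoff does not precede the activation, and almost surely it is not a ring time of $N_\xi$. At activation, some $j\in\xi$ satisfies, by \eqref{eq:psi} and $\|f(0)\|\le(1+\epsilon_0)\rho$,
\[
\lambda<|z_j|\le(1+C\epsilon_0)\frac{\rho\delta}{\sqrt m}\int|G_j|\,dN_\xi .
\]
So $\int|G_j|\,dN_\xi\ge\ell/\sqrt{1+\eta}$. By Lemma \ref{lem:tail}, this happens for some $j\in\xi$ with probability at most $2q(1+\Lambda)e^{-\Lambda}$. Summing over the blocks and using Markov's inequality, the probability in \eqref{eq:cav} is at most $2n(1+\Lambda)e^{-\Lambda}/K\le CL^2e^{-\eta L}\to0$.

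\subsection*{Step 5: Choice of $\bar T$}
Let $M=m/m_*$. By Lemma \ref{lem:Psi} iii), $\ell^2=2M^{1/4}\Psi(M^{1/4}T,M^{1/4}L)$, so $\bar T=M^{1/4}T$ is allowed in \eqref{eq:cav}. Step 2 gives $\Pb(\mathcal E,\Theta>\bar T)\le CM^{-1/2}$. This proves the general bound. If $\hat x$ is flat and $T\to\infty$, the same probability tends to zero by \eqref{eq:flat}.

If $T/L\to0$, take $\bar T=T\log(L/T)$. By Lemma \ref{lem:Psi},
\[
\Psi(\bar T,\Lambda)\le(1+\eta)^3\Psi(\bar T,L)\sim(1+\eta)^3\Psi(T,L).
\]
So \eqref{eq:cav} applies, and $\Pb(\mathcal E,\Theta>\bar T)\le C/\log^2(L/T)\to0$. For a flat vector and arbitrary $T$, treat the subsequences with $T\le\sqrt L$ and $T>\sqrt L$ separately. \hfill$\square$

\section{Proof of Theorem \ref{thm:low}}

We use the clocks and terminology of Appendix \ref{app:up}, but the process is no longer capped. We find a time $t_0$ at which the iterate is much closer, in Bregman distance, to a wrong solution $x^\dagger$ than to $\hat x$. We then show that this difference is nearly conserved.

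Here $f(x)=Bx-y$, where $B$ has rows $b^{(i)}$ and columns $B_j$, and $y=B\hat x$. By Lemma \ref{lem:Psi} ii), $s\le m\le CsL^3$. In this appendix, $c$ and $C$ do not depend on $T_0$. Put $\epsilon_1=\sqrt{(\log n)/m}\le s^{-1/2+o(1)}$. By Lemma \ref{lem:known} i) and union bounds, the following hold w.h.p.:
\begin{itemize}
\item[(B1)] $\big|\|Bx\|-\|x\|\big|\le C\sqrt{k\log(en/k)/m}\,\|x\|$ for all $k\le n$ and all $k$-sparse $x$;
\item[(B2)] $\|B_U^TB_U-\mathrm{Id}\|_{\rm op}\le C\sqrt{s/m}$ for all admissible $U$, and $\|y\|=1+O(\epsilon_1)$.
\end{itemize}
By (B1) with $k=q$, every step size is $\omega_\xi=\delta(1+O(\epsilon_1))$. The calculation \eqref{eq:desc}, with $\alpha=1$, then holds for every $x$. In particular, $\|f(x(t))\|$ is nonincreasing and at most $2$.

The vector $B\hat x$ is independent of $B(\mathrm{Id}-\hat x\hat x^T)$. Therefore
\begin{equation}\label{eq:Gamma}
B^Ty=\|y\|^2\hat x+\frac{\|y\|}{\sqrt m}\,\Gamma,\qquad\Gamma\sim\mathcal N(0,\mathrm{Id}-\hat x\hat x^T).
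\end{equation}
For $j\notin\Omega$, the variables $\Gamma_j=\sqrt m\ip{B_j}y/\|y\|$ are independent and standard normal.

\subsection*{Step 1: The time $t_0$}
Set
\[
\eta=\frac\varepsilon{12},\qquad\nu=L^{-2},\qquad\Lambda=L+10\log L,\qquad\ell=\frac{\lambda\sqrt m}\delta=T\mu\sqrt m,\qquad\ell_0=(1-3\nu)\ell,
\]
and $T_1=(1-4\eta)T$. Since $1-\varepsilon\le(1-4\eta)^3$, the hypothesis gives $\ell^2\le2\Psi(T_1,(1-4\eta)L)$. By Lemma \ref{lem:Psi} ii), there is $t_0\in(0,T_1)$ with
\[
2\Psi(t_0,\Lambda)=\ell_0^2 .
\]
We need three estimates. First, $t_0^2\Lambda\le\ell^2/2$ gives $(t_0/T)\sqrt{s/m}\le CL^{-1/2}$. As $T\ge1$ and $m\ge s$,
\begin{equation}\label{eq:t0}
\frac{t_0+t_0^2}{T^2}\cdot\frac sm\le CL^{-1/2}.
\end{equation}
Second, Lemma \ref{lem:Psi} i) with $a=\frac12\log L$ shows that
\begin{equation}\label{eq:v}
t\le T,\quad H_t(v)\le2L\quad\Longrightarrow\quad\frac{v\log L}L\le4+\frac{2T}{\sqrt L}.
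\end{equation}
Third, if $T_0$ is large enough, then
\begin{equation}\label{eq:few}
\Pb\big(N_i(t_0)\ge(1-3\eta)T\big)\le L^{-10}.
\end{equation}
For $T\ge\sqrt L$, this follows from $t_0<T_1$ and Chernoff's bound. For $T<\sqrt L$, let $v_1\ge T_1$ attain $\Psi(T_1,(1-4\eta)L)$. Then
\[
v_1^2\big(\Lambda-H_{t_0}(v_1)\big)\le\Psi(t_0,\Lambda)\le v_1^2\big((1-4\eta)L-H_{T_1}(v_1)\big),
\]
so $4\eta L\le H_{t_0}(v_1)-H_{T_1}(v_1)\le v_1\log(T_1/t_0)$. By \eqref{eq:v}, $v_1\le6L/\log L$, and hence $t_0/T_1\le L^{-2\eta/3}$. Thus $\Pb(N_i(t_0)\ge T_1)\le(et_0/T_1)^{T_1}\le L^{-\eta T_1/2}$, which proves \eqref{eq:few}.

\subsection*{Step 2: The iterate stays near zero until $t_0$}
Put $K_0=sL^{-8}$ and $K_1=s\nu^2L^{-1/4}$. Let $\zeta$ be the first time that $\max\{\|x\|,\|Bx\|\}>\nu$ or more than $K_0$ outer blocks are activated. We show that $\zeta>t_0$ w.h.p.

For an outer block $\xi$, let $\tilde x$ again be the process that ignores its clock. It is independent of $B_\xi$ and $N_\xi$. Call $\xi$ \emph{regular} if, for all $j\in\xi$,
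\[
N_j(t_0)|\Gamma_j|<\ell_0,\qquad
\int_0^{t_0}|\ip{B_j}{B\tilde x}|\,\mathbf 1\{\|B\tilde x\|\le\nu\}\,dN_j<\frac{\nu\ell_0}{\sqrt m}.
\]
By Lemma \ref{lem:tail} with $\theta=\mathbf 1_{[0,t_0]}$, the expected number of irregular outer blocks is at most $4n(1+\Lambda)e^{-\Lambda}\le CsL^{-9}$. So w.h.p.\ there are at most $K_0$ of them.

We have $g_j=\ip{B_j}{Bx}-\|y\|\Gamma_j/\sqrt m$ for $j\in\xi$, and $x=\tilde x$ until $\xi$ is activated. Induction over the rings of a regular block therefore gives
\begin{equation}\label{eq:outer}
\Big|z_j(t)-\frac\delta{\sqrt m}N_j(t)\Gamma_j\Big|\le2\nu\lambda,\qquad|z_j(t)|<\lambda\qquad(j\in\xi,\ t\le t_0\wedge\zeta).
\end{equation}

Next let $e=(B^TB-\mathrm{Id})x$. Call a coordinate $i\in U_0$ \emph{regular} if
\[
N_i(t_0)<(1-3\eta)T,\qquad N_i(t_0)|\Gamma_i|<\frac{\eta\ell}2,\qquad\int_0^{t_0\wedge\zeta}|e_i|\,dN_i<\frac{\eta T\mu}2 .
\]
As long as $x_i=0$, we have $g_i=e_i-(B^Ty)_i$. By \eqref{eq:Gamma} and induction, a regular coordinate satisfies
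\begin{equation}\label{eq:inner}
|z_i(t)|\le(1+C\epsilon_1)(1-2\eta)\lambda\le(1-\eta)\lambda\qquad(t\le t_0\wedge\zeta).
\end{equation}
The first condition fails with probability at most $L^{-10}$, by \eqref{eq:few}. The same bound holds for the second by Lemma \ref{lem:tail}, because $(\eta\ell/2)^2\ge2\Psi(t_0,\eta^2\Lambda/4)$. For the third, (B2) gives $\|e_{U_0}\|^2\le C\nu^2s/m$ before $\zeta$. Splitting $dN_i$ into $dt$ and a martingale increment, we find, conditionally on $B$,
\[
\E\sum_{i\in U_0}\Big(\int_0^{t_0\wedge\zeta}|e_i|\,dN_i\Big)^2\le2(1+t_0)\,\E\int_0^{t_0\wedge\zeta}\|e_{U_0}\|^2dt\le C(t_0+t_0^2)\,\nu^2\frac sm .
\]
By \eqref{eq:t0} and Markov's inequality, the expected number of irregular $i\in U_0$ is at most $Cs\nu^2L^{-1/2}$. So w.h.p.\ there are at most $K_1$ of them.

Consequently $x=x(t_0\wedge\zeta)$ is supported on a set $I=I_1\cup I_0$ with $I_1\subset U_0$, $|I_1|\le K_1$, $I_0\cap U_0=\emptyset$ and $|I_0|\le qK_0$. Lemma \ref{lem:known} i) and a union bound over all such sets give, w.h.p., $\|\Gamma_I\|^2\le C(K_1\log L+K_0L)$. By (B1), $\|Bx\|=(1+o(1))\|x\|$. The inequality $F(x)\le F(0)$ reads $\|Bx\|^2\le2\ip{B^Ty}x$. Hence
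\[
\max\{\|x\|,\|Bx\|\}^2\le C\|(B^Ty)_I\|^2\le C\Big(K_1\mu^2+\frac{K_1\log L+K_0L}m\Big)=o(\nu^2).
\]
Neither stopping condition holds at time $t_0\wedge\zeta$, so $\zeta>t_0$. By \eqref{eq:inner} and $\|\hat x\|_1\ge1/\mu$,
\begin{equation}\label{eq:far}
\lambda\|\hat x\|_1-\ip{p(t_0)}{\hat x}\ge\eta\lambda\big(\|\hat x\|_1-K_1\mu\big)\ge\eta\delta T-o(T).
\end{equation}

\subsection*{Step 3: A wrong solution that is close in Bregman distance}
Let $v_0$ attain $\Psi(t_0,\Lambda)$, so that $H_{t_0}(v_0)+\ell_0^2/(2v_0^2)=\Lambda$. Put $r=1+30(\log L)/L$. Fix a deterministic set $W$ of $4m$ coordinates outside $U_0$. At least $\tau/2$ outer blocks are disjoint from $W$. For the first coordinate $j$ of each, consider the event
\begin{equation}\label{eq:near}
N_j(t_0)\ge\lfloor v_0/r\rfloor,\qquad\Gamma_j\ge\max\{1,\ell_0/(rv_0)\}.
\end{equation}
These events are independent. By convexity, $H_{t_0}(\lfloor v_0/r\rfloor)\le H_{t_0}(v_0)/r$. Lemma \ref{lem:known} iii) and the bound $Q(u)\ge ce^{-u^2/2}/(1+u)$ show that each event has probability at least
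\[
cL^{-1}e^{-\Lambda/r}\ge cL^{19}e^{-L}=cL^{19}s/n .
\]
So w.h.p.\ at least $\lceil sL^{18}\rceil$ of them occur. Let $\mathcal P$ consist of the first $\lceil sL^{18}\rceil$ such coordinates, and define
\[
x'=\frac{\sqrt m\,\|y\|}{\sum_{j\in\mathcal P}\Gamma_j}\,\mathbf 1_{\mathcal P}.
\]
Since $\Gamma_j\ge1$ on $\mathcal P$, we have $\|x'\|\le CL^{-15/2}$ and $\|x'\|_\infty\le s^{-1/2}$.

The component of $Bx'$ along $y$ is exactly $y$. Given $y$, the choice of $x'$ is independent of the components of the columns $B_j$, $j\notin\Omega$, orthogonal to $y$. Thus $\|Bx'-y\|^2$ has conditional mean at most $\|x'\|^2$, and w.h.p.\ $\|Bx'-y\|\le L^{-7}$.

Let $x''$ be the least-norm vector supported on $W$ with $Bx''=y-Bx'$. By Lemma \ref{lem:known} i), w.h.p.\ $\|x''\|\le2L^{-7}$. The matrix $B_W$ is independent of $y-Bx'$, and its law is invariant under rotations from the right. So the direction of $x''$ is uniform on the unit sphere of $\R^W$, and w.h.p.\ $\|x''\|_\infty\le C\epsilon_1$. The vector $x^\dagger=x'+x''$ solves $Bx^\dagger=y$.

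If $j\in\mathcal P$ lies in a regular block, then $p_j(t_0)=z_j(t_0)$. By \eqref{eq:outer}, \eqref{eq:near} and \eqref{eq:v},
\begin{align*}
\lambda-p_j(t_0)&\le\frac\delta{\sqrt m}\big((1+2\nu)\ell-N_j(t_0)\Gamma_j\big)
\le\frac{\delta\,\Gamma_j}{\sqrt m}\Big((1+6\nu)rv_0-\frac{v_0}r+1\Big)\\
&\le\frac{\delta\,\Gamma_j}{\sqrt m}\Big(1+\frac{Cv_0\log L}L\Big)\le\frac{\Gamma_j}{\sqrt m}\big(C+o(T)\big).
\end{align*}
These coordinates contribute at most $C+o(T)$ to $\lambda\|x^\dagger\|_1-\ip{p(t_0)}{x^\dagger}$. The other coordinates of $\mathcal P$ contribute at most $2\lambda K_0\|x'\|_\infty=o(T)$. Those of $W$ contribute at most $2\lambda\sqrt{4m}\,\|x''\|=o(T)$. Therefore
\begin{equation}\label{eq:close}
\lambda\|x^\dagger\|_1-\ip{p(t_0)}{x^\dagger}\le C+o(T).
\end{equation}

\subsection*{Step 4: A nearly conserved quantity}
Let $w=\hat x-x^\dagger$. It is determined by $B$ and the clocks up to $t_0$, as are all the events used so far. On these events,
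\[
Bw=0,\qquad\|w\|\le2,\qquad\|w\|_\infty\le s^{-1/2+o(1)},\qquad|\supp w|\le CsL^{18}.
\]
By (B1), $\|g_{\supp w}\|\le L^{10}\|f\|$ at every point.

Put $c_0=\sqrt{\eta/(4\kappa)}$, and suppose that $\|x(t)-\hat x\|<c_0$ at some time $t$. By Step 2, $t>t_0$. We have $|\ip{x(t)-x(t_0)}w|\le6$ and $\ip{p(t)}{x^\dagger}\le\lambda\|x^\dagger\|_1$. So \eqref{eq:eb}, \eqref{eq:far} and \eqref{eq:close} imply
\begin{equation}\label{eq:gap}
\ip{z(t)-z(t_0)}w\ge\delta T(\eta-2\kappa c_0^2)-C-o(T)\ge\frac{\delta\eta T}4,
\end{equation}
provided $T_0$ is large enough.

On the other hand, $\ip gw=\ip f{Bw}=0$. After time $t_0$, the drift of $\ip{z(t)}w$ therefore has absolute value
\[
\Big|\sum_\xi(\omega_\xi-\delta)\ip{g_\xi}{w}\Big|\le C\epsilon_1\|g_{\supp w}\|\,\|w\|\le s^{-1/2+o(1)}.
\]
The predictable quadratic variation of its martingale part grows at rate
\begin{equation}\label{eq:qv}
\sum_\xi\omega_\xi^2\ip{g_\xi}{w}^2\le C\|w\|_\infty^2\|g_{\supp w}\|^2\le s^{-1+o(1)}\|f\|^2 .
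\end{equation}
By Doob's inequality, w.h.p.\ the left side of \eqref{eq:gap} is $o(T)$ uniformly for $t_0\le t\le2s^{1/3}T$. Hence no such $t$ has $\|x(t)-\hat x\|<c_0$. W.h.p.\ at least $s^{1/3}\tau T$ updates occur by time $2s^{1/3}T$. This proves the first assertion.

Now let $q=1$, so that $\omega_j=\delta/\|B_j\|^2$ is constant in time. The distance $D$ is a sum of nonnegative coordinate terms $D_j$. By \eqref{eq:Dstep} and \eqref{eq:desc}, the function $\sum_j\|B_j\|^2D_j+2C_0F$ has drift at most $-\delta\ip g{x-\hat x}=-\delta\|f\|^2$. Its initial value is at most $CT$. Thus, conditionally on $B$,
\[
\E\int_0^\infty\|f(x(t))\|^2dt\le CT .
\]
Since $\|f(x(t))\|$ is nonincreasing, it tends to zero almost surely.

Put $\tilde w_j=\|B_j\|^2w_j$. Then $\ip{z(t)-z(t_0)}{\tilde w}$ is a martingale for $t\ge t_0$. The bound \eqref{eq:qv} holds for $\tilde w$ too, so the second moment of this martingale is at most $s^{-1+o(1)}T$ at all times. By Doob's inequality, w.h.p.\ it is $o(T)$ uniformly on $[t_0,\infty)$. Whenever $\|x(t)\|\le2$, we also have
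\[
|\ip{z(t)-z(t_0)}{\tilde w-w}|\le C\epsilon_1(\lambda\|w\|_1+1)\le C\epsilon_1L^9T=o(T).
\]
So w.h.p.\ there is no time at which $\|x(t)-\hat x\|<c_0$, since \eqref{eq:gap} would hold at that time. \hfill$\square$

\section{Proof of Theorem \ref{thm:rr}}

Let each block ring once in every interval $(l,l+1)$, $l=0,1,\dots$, at an independent uniform time. This realizes random reshuffling. Define the capped process and the event $\mathcal E$ as in Appendix \ref{app:up}. Step 1 of that appendix and the inequalities \eqref{eq:drift} do not depend on the order of the updates.

Fix data in $\mathcal E$, and let $\E_l$ denote expectation given the past at time $l$. Write $h=x(l)-\hat x$ and $\Delta=F(x(l))-F(x(l+1))$. The updates in one pass have disjoint supports, so \eqref{eq:Dstep} and \eqref{eq:desc} give $\|x(l+u)-x(l)\|^2\le C_0\Delta$ for $0\le u\le1$. The ratio $\beta/\alpha$ is a Lipschitz function of $x$, and $\|x(l+u)-\hat x\|\le C\|h\|$ because $F$ does not increase. By \eqref{eq:psi},
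\[
\big\|\big(\psi(l+u)-\psi(l)\big)_{\supp h}\big\|\le C\big(\sqrt\Delta+\epsilon_0\|h\|\big).
\]

Let $R(u)$ be the union of the blocks not yet visited in this pass at time $l+u$. Each of them rings with intensity $1/(1-u)$, and the iterate has not changed on it since time $l$. Moreover, $\E_lh_{R(u)}=(1-u)h$ and $\E_l\|h_{R(u)}\|^2=(1-u)\|h\|^2$. By the Cauchy--Schwarz inequality,
\begin{align*}
\E_lV(l+1)-V(l)&\le-\int_0^1\frac{\E_l\ip{\psi(l+u)}{h_{R(u)}}}{1-u}\,du\\
&\le-\ip{\psi(l)}h+C\|h\|\big(\sqrt{\E_l\Delta}+\epsilon_0\|h\|\big)\int_0^1\frac{du}{\sqrt{1-u}}
\le-c\|h\|^2+C_1\E_l\Delta
\end{align*}
for a constant $C_1$. So $V+C_1F$ decreases in expectation by at least $c\|h\|^2$ in each pass, and it is at most $CT\|h\|^2$. Summing with exponential weights gives, for a small constant $c_1>0$,
\[
\E\sum_{l\ge0}e^{c_1l/T}\theta(l)^2\le CT .
\]
As in Step 2 of Appendix \ref{app:up}, the capped process satisfies \eqref{eq:R} w.h.p., and $\Theta'=\sum_{l\ge0}\theta(l)$ satisfies $\E\Theta'^2\le CT^2$.

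It remains to bound the probability of reaching the cap. Let $\ell=\lambda\sqrt m/(\rho\delta)$ and $\bar T^2=\ell^2/(8L)$. Define $G_j$ as in Step 4 of Appendix \ref{app:up}, but cut it off at the first time $t$ that $\tilde\theta$ increases or $\sum_{l\le t}\tilde\theta(l)>\bar T$. Since $\xi$ rings once in each pass, the sum $Z$ of $\tilde\theta$ over its rings before the cutoff is at most $\bar T$.

The proof of \eqref{eq:gauss} is valid for any ring times independent of $G_j$. Hence the probability that $\mathcal E$ holds, $\Theta'\le\bar T$ and $\xi$ is activated is at most
\[
2q\exp\Big(-\frac{\ell^2}{2(1+C\epsilon_0)^2\bar T^2}\Big)\le2qe^{-2L}.
\]
By Markov's inequality and $\ell^2\ge mT^2/(\rho^2s)$, the cap is reached with probability at most
\[
\Pb(\mathcal E^c)+\frac{2ne^{-2L}}K+\frac{CT^2}{\bar T^2}\le o(1)+\frac{CsL}m .
\]
This proves the theorem. \hfill$\square$

\end{document}
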